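# Answer Counting under Frontier-Guarded TGDs and Arbitrary Data Schemas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parameterized complexity of counting the answers to ontology-mediated queries that consist of frontier-guarded TGDs and a union of conjunctive queries, over an arbitrary data schema. For every recursively enumerable class of such queries, we prove that counting is equivalent, under Turing fpt-reductions, to counting for an effectively constructed class of self-join free conjunctive queries. When the data schemas have bounded arity, this gives a classification into cases that are fixed-parameter tractable, W[1]-equivalent, #W[1]-equivalent, #W[2]-hard, and #A[2]-equivalent. Feier, Lutz, and Przybyłko obtained such a classification for guarded TGDs and the full data schema, and left both extensions open. As an application we settle a third question of theirs. For recursively enumerable classes of equality-free conjunctive queries under guarded integrity constraints, over schemas of bounded arity, answer counting is in polynomial time or W[1]-hard.

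## 1. Introduction

An ontology-mediated query (OMQ) $(\mathcal O,\mathbf S,q)$ evaluates a union of conjunctive queries (UCQ) $q$ on a database together with the consequences of an ontology $\mathcal O$. The data schema $\mathbf S$ lists the relation symbols that the database may use. It is *full* if it contains every symbol of $\mathcal O$ and $q$. Often it is not, since one purpose of an ontology is to introduce vocabulary that is absent from the data. We consider ontologies made of frontier-guarded tuple-generating dependencies (TGDs) [BLMS11]. These include guarded TGDs and monadic Datalog, and their rule bodies can have arbitrary treewidth.

Our subject is the complexity of counting answers, with the size of the OMQ as the parameter. Without ontologies, a line of work [DJ04, DM15, CM15, CM16, DRW19] has led to a classification for bounded arity. It has five cases, governed by four structural measures. Feier, Lutz, and Przybyłko [FLP23, Theorem 4.3] lifted it to OMQs under three assumptions: the TGDs are guarded, the data schema is full, and all relation symbols have bounded arity. They ask whether the result extends to other data schemas and to frontier-guarded TGDs with unrestricted bodies.

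We obtain both extensions at once. From every frontier-guarded OMQ $Q$ we compute a finite set $Q^\star$ of self-join free conjunctive queries (CQs). For recursively enumerable classes, counting for the OMQs and counting for these CQs reduce to each other, with no assumption on arities. The five cases follow when the arity of the *data* schema is bounded. Symbols that occur only in the ontology and the query are unrestricted.

There are two obstacles. First, the lower bounds of [FLP23] use that chased databases are closed under direct products, and this fails when the schema is not full. We instead label each fact with the behavior of the data attached to it, as far as $Q$ can observe that behavior. The labels form finite lattices, and suitably saturated labeled databases are closed under products. Second, applying a frontier-guarded rule can itself be hard, although a hard rule may also be avoidable. We show how to rewrite the rules so that each body is either easy or comes with a certificate that it is no harder than the query.

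We also consider guarded TGDs as integrity constraints, which the input database is promised to satisfy. It is asked in [FLP23] whether fixed-parameter tractability then coincides with polynomial time for CQs. For recursively enumerable classes of bounded arity we show that it does, unless FPT = W[1]. Our algorithm counts the answers without ever finding an equivalent query of small width.

**Related Work.** To our knowledge, [FLP23] is the most general earlier classification of answer counting for OMQs. Carmeli, Lutz, and Przybyłko [CLP26] study linear-time counting for CQs under constraints, including frontier-guarded TGDs without existential quantifiers. There the data already satisfies the rules and may use all symbols. Focke et al. [FGRŽ23] study tractability criteria for UCQs without ontologies.

The *evaluation* of guarded OMQs over arbitrary data schemas is classified in [BDF+20, Fei22]. From these papers we take the ideas of choosing minimal witnessing databases and of attaching witnesses at guarded sets. Our labels are a Myhill–Nerode equivalence in the style of [Cou90]. Inclusion-exclusion, interpolation by products, and the extraction of colored counts are adapted from Chen and Mengel [CM15, CM16]; see also [CDM17, DRW19].

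## 2. Preliminaries

**Databases and Queries.** A schema $\mathbf S$ is a finite set of relation symbols, possibly nullary, and $\mathrm{ar}(\mathbf S)$ is their maximum arity. An instance is a set of facts and a database is a finite instance. We write $\mathrm{adom}(D)$ for the set of constants in $D$, and $D\to D'$ if there is a homomorphism. The union $D\uplus D'$ is taken after renaming constants apart.

CQs contain no constants. They may contain equalities between answer variables, and they may be empty. An equality-free CQ $q$ can be viewed as a database $D_q$. A *match* of a conjunction of atoms is a homomorphism from it. A CQ is *self-join free* if no symbol occurs in two of its atoms.

**TGDs and OMQs.** A TGD has the form $\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, where the body $\varphi$ and the head $\psi$ are conjunctions of relational atoms without constants. It is *frontier-guarded* if its frontier $\bar x$ is empty or contained in one body atom, the frontier guard. The TGD and its body are *guarded* if the body has no variables or one atom contains them all. We denote these classes by $\mathbb{FG}$ and $\mathbb G$.

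An OMQ in $(\mathbb{FG},\mathbb{UCQ})$ is a triple $Q=(\mathcal O,\mathbf S,q)$ with $\mathcal O\subseteq\mathbb{FG}$ finite and $q$ a UCQ. Throughout, $n$ is the number of answer variables of $q$ and $r=\mathrm{ar}(\mathbf S)$. For an $\mathbf S$-database $D$, the set $Q(D)$ consists of the tuples in $\mathrm{adom}(D)^n$ that are answers to $q$ in every model of $\mathcal O$ containing $D$. Equivalently, they are answers in the chase of $D$ with $\mathcal O$. Answers are preserved by homomorphisms, and $Q(D)$ is computable [BLMS11].

**Programs.** A *program* $\Pi$ over $\mathbf S$ is a finite set of frontier-guarded Datalog rules whose head symbols are not in $\mathbf S$. We write $\Pi(D)$ for the closure of $D$ under the rules. By induction on derivations, the constants of every non-nullary fact of $\Pi(D)$ occur together in a fact of $D$. A *Boolean program* has a nullary goal symbol, and $D\models\Pi$ means that the goal is derived. Boolean programs are effectively closed under conjunction and disjunction.

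The next lemma is a variant of a rewriting due to Bárány, Benedikt, and ten Cate [BBtC18]. Appendix A contains a proof.

**Lemma 2.1.** *From $Q\in(\mathbb{FG},\mathbb{UCQ})$ one can compute a program $\Pi$ and a finite set $\mathcal B$ of pairs $(B,\bar b)$, with $B$ a database and $\bar b\in\mathrm{adom}(B)^n$, such that $\bar d\in Q(D)$ iff $(B,\bar b)\to(\Pi(D),\bar d)$ for some $(B,\bar b)\in\mathcal B$.*

**Theorem 2.2** ([BtCO12, Theorem 6.1]). *Containment of Boolean programs over finite databases is decidable.*

The cited theorem covers guarded negation Datalog. Programs fall within it because guards over $\mathbf S$ can be added to their rules, by the observation on derived facts above.

**Naming Constants.** Let $Z$ be a finite set of constants. The schema $\mathbf S/Z$ has one symbol for each $R\in\mathbf S$ and each way to fill some positions of $R$ with constants from $Z$. Its arguments are the remaining positions. Moving all occurrences of constants from $Z$ into the symbols turns $D$ into an $\mathbf S/Z$-database $D/Z$. Up to renaming, every $\mathbf S/Z$-database has this form. A homomorphism $D/Z\to D'/Z$ amounts to a homomorphism $D\to D'$ that fixes $Z$ and maps nothing else into $Z$.

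A program $\Pi$ becomes a program $\Pi/Z$ if we substitute constants from $Z$ for some of the variables of each rule, in all possible ways. Then $(\Pi/Z)(D/Z)=\Pi(D)/Z$. Treating $\mathcal B$ in the same way, we obtain for every $\bar d\in Z^n$ a Boolean program $\Pi^Z_{\bar d}$ with
$$D/Z\models\Pi^Z_{\bar d}\quad\text{iff}\quad\bar d\in Q(D).$$

We also need an effective finite index property, again proved in Appendix A.

**Lemma 2.3.** *Given Boolean programs $\Pi_1,\dots,\Pi_t$ over $\mathbf S$, one can compute a finite set $\mathcal R$ of $\mathbf S$-databases with the following property. For every $\mathbf S$-database $A$ there is an $A'\in\mathcal R$ that uses exactly the same symbols and satisfies, for all $i$ and all $\mathbf S$-databases $C$,*
$$A\uplus C\models\Pi_i\quad\text{iff}\quad A'\uplus C\models\Pi_i.$$

**Parameterized Complexity.** For a class $\mathbb Q$ of queries, $\mathsf{AnswerCount}(\mathbb Q)$ is the problem to compute $\#Q(D)$ from $Q\in\mathbb Q$ and a database $D$. The parameter is the size of $Q$. An *fpt algorithm* runs in time $g(\|Q\|)\cdot\|D\|^{O(1)}$ for a computable $g$. A Turing fpt-reduction is an fpt algorithm whose oracle calls have parameters bounded by a computable function of the input parameter. As in [FLP23], hardness and equivalence for a complexity class refer to these reductions.

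## 3. The Classification Without TGDs

Let $q$ be an equality-free CQ. Its *treewidth* is that of its Gaifman graph, taken to be at least one. A *quantified component* is a connected component of the subgraph induced by the quantified variables. The other three measures are as follows.

- The *contract* of $q$ is the graph on the answer variables that joins two of them if they are adjacent or have neighbors in the same quantified component. Its treewidth is the *contract treewidth*.
- The *starsize* is the largest number of answer variables adjacent to one quantified component.
- The *linked matching number* is the largest size of a matching between answer variables and quantified variables whose quantified endpoints are well-linked. This means that any two disjoint sets of $m$ endpoints each are joined by $m$ disjoint paths of quantified variables.

We need the classification only for self-join free CQs, which are their own cores. See also [FLP23, Theorem 3.3].

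**Theorem 3.1** ([CM15, DRW19]). *Let $\mathbb C$ be a recursively enumerable class of equality-free, self-join free CQs of bounded arity. Then $\mathsf{AnswerCount}(\mathbb C)$ is*

1. *in FPT if treewidth and contract treewidth are bounded in $\mathbb C$;*
2. *W[1]-equivalent if treewidth is unbounded and contract treewidth is bounded;*
3. *#W[1]-equivalent if contract treewidth is unbounded and starsize is bounded;*
4. *#W[2]-hard if starsize is unbounded;*
5. *#A[2]-equivalent if the linked matching number is unbounded.*

A *complex* $K$ is a finite family of finite sets, its *faces*, that contains $\emptyset$ and is closed under subsets. The elements of the faces are its *vertices*. The complex of a database or conjunction of atoms is generated by the argument sets of its facts or atoms.

For a set $X$ of vertices, let $q_{K,X}$ be the self-join free CQ with answer variables $X$ that has, for each nonempty face $\sigma$, one atom $S_\sigma$ on the variables $\sigma$. We write $q_K$ when $X=\emptyset$. These CQs are the hardest ones with a given complex.

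**Lemma 3.2.** *Let $p$ be an equality-free CQ with complex $K$ and answer variables $X$. An fpt algorithm computes $\#p(D)$ using an oracle for counting the answers to $q_{K,X}$.*

*Proof.* Check the nullary atoms of $p$ directly. Let $S_\sigma$ hold the assignments on $\sigma$ that extend to a match of $\alpha$ in $D$, for each atom $\alpha$ of $p$ whose variables include $\sigma$. There are at most $|D|$ of them. An assignment satisfies all $S_\sigma$ iff it satisfies all non-nullary atoms of $p$. ∎

For reductions in the other direction we use a partial version of a standard construction, called tagging in [CLP26]. A *$K$-coloring* of a database $B$ is a partial map $f$ from $\mathrm{adom}(B)$ to the vertices of $K$. We require, for each fact $\alpha$, that $f$ is injective on the constants of $\alpha$ where it is defined, and that their image $f(\alpha)$ is a face.

Let $I$ be a database over the schema of $q_K$. The database $B[I]$ has one fact for each $\alpha\in B$ and each assignment $\eta$ on $f(\alpha)$ that satisfies in $I$ all atoms $S_\sigma$ with $\sigma\subseteq f(\alpha)$. This fact is obtained from $\alpha$ by replacing every colored constant $b$ with $(b,\eta(f(b)))$.

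Thus $B[I]$ has at most $|B|(|I|+1)$ facts. Dropping the second components gives a homomorphism $B[I]\to B$, the *projection*, which is injective on each fact. If $I\models q_K$, then also $B\to B[I]$.

## 4. Problems Studied and Main Results

We begin by illustrating the two obstacles from the introduction.

**Example 4.1.** (a) Let $\mathcal O=\{A(x)\to B(x),\ R(x,y)\wedge B(y)\to B(x)\}$, let $\mathbf S=\{A,C,R\}$, and let $q=\exists x\,(C(x)\wedge B(x))$. Take two $R$-paths from a $C$-node to an $A$-node, of lengths one and two. Both satisfy the OMQ, but their product does not. The product of their chases is therefore not the chase of any $\mathbf S$-database.

(b) For $k\ge2$, let $\mathcal O_k=\{\bigwedge_{1\le i<j\le k}E(x_i,x_j)\to B(x_1)\}$, with the full schema and $q(x)=B(x)$. The construction of [FLP23] would return only the CQ $B(x)$, yet counting decides whether a graph has a $k$-clique. We cannot simply add all rule bodies to the construction either. After adding $E(x,y)\to B(x)$ to $\mathcal O_k$, the clique rule is redundant and counting is easy.

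Our first main result removes the ontology without changing the complexity.

**Theorem 4.2.** *From every $Q=(\mathcal O,\mathbf S,q)\in(\mathbb{FG},\mathbb{UCQ})$ one can compute a finite set $Q^\star$ of equality-free, self-join free CQs, with symbols of arity at most $\mathrm{ar}(\mathbf S)$, such that the following holds. For every recursively enumerable class $\mathbb Q\subseteq(\mathbb{FG},\mathbb{UCQ})$ and $\mathbb Q^\star=\bigcup_{Q\in\mathbb Q}Q^\star$, there are Turing fpt-reductions in both directions between $\mathsf{AnswerCount}(\mathbb Q)$ and $\mathsf{AnswerCount}(\mathbb Q^\star)$.*

The class $\mathbb Q^\star$ is again recursively enumerable, so Theorem 3.1 yields the classification.

**Theorem 4.3.** *Let $\mathbb Q\subseteq(\mathbb{FG},\mathbb{UCQ})$ be a recursively enumerable class of OMQs whose data schemas, full or not, have bounded arity. Then $\mathsf{AnswerCount}(\mathbb Q)$ is*

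1. *in FPT if treewidth and contract treewidth are bounded in $\mathbb Q^\star$;*
2. *W[1]-equivalent if treewidth is unbounded and contract treewidth is bounded in $\mathbb Q^\star$;*
3. *#W[1]-equivalent if contract treewidth is unbounded and starsize is bounded in $\mathbb Q^\star$;*
4. *#W[2]-hard if starsize is unbounded in $\mathbb Q^\star$;*
5. *#A[2]-equivalent if the linked matching number is unbounded in $\mathbb Q^\star$.*

The set $Q^\star$ differs from the one in [FLP23] and has two parts. The set $Q^{\mathrm{body}}$, defined in Section 5, consists of Boolean CQs and accounts for the cost of deriving facts. The set $Q^{\mathrm{term}}$, defined in Section 6, accounts for the cost of counting.

Both parts can be related to the meaning of $Q$. Define the *witness treewidth* $\mathrm{wtw}(Q)$ as the least $k\ge1$ with the following property. Whenever $\bar d\in Q(D)$ and $Z$ is the set of entries of $\bar d$, there is a $D'$ such that $\bar d\in Q(D')$, $D'/Z\to D/Z$, and $D'/Z$ has treewidth at most $k$.

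**Proposition 4.4.** *Equivalent OMQs over the same data schema have the same set $Q^{\mathrm{term}}$, up to renaming. If $k$ is the maximum treewidth in $Q^{\mathrm{body}}$, with $k=1$ if this set is empty, then $k\le\mathrm{wtw}(Q)\le\max(k,r)$.*

Boolean CQs do not affect whether the other three measures are bounded. All five conditions in Theorem 4.3 are therefore invariant under equivalence of OMQs.

Our second main result concerns integrity constraints. A *constraint-query specification* (CQS) in $(\mathbb G,\mathbb{CQ})$ is a triple $(\mathcal T,\mathbf S,q)$, where $\mathcal T$ is a finite set of guarded TGDs and $q$ is a CQ, both over $\mathbf S$. The counting problem asks for $\#q(D)$ under the promise that $D\models\mathcal T$. We write $q\equiv_{\mathcal T}p$ if $q$ and $p$ have the same answers on all such databases.

Here we take CQs to be equality-free. This loses nothing for counting: equated variables can be merged, and a variable that then occurs in no relational atom contributes a factor of $|\mathrm{adom}(D)|$.

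**Theorem 4.5.** *Let $\mathbb C\subseteq(\mathbb G,\mathbb{CQ})$ be a recursively enumerable class of CQSs with equality-free queries and bounded arity. Suppose there is a $k$ such that every $(\mathcal T,\mathbf S,q)\in\mathbb C$ admits an equality-free CQ $p\equiv_{\mathcal T}q$ of treewidth and contract treewidth at most $k$. Then $\mathsf{AnswerCount}(\mathbb C)$ is in PTime. If there is no such $k$, it is W[1]-hard.*

## 5. Normalizing Rule Bodies

Let $\Pi$ be a Boolean program over a schema $\mathbf S$ of arity at most $r$.

**Definition 5.1.** A *certificate* for a complex $K$ is an $\mathbf S$-database $B\models\Pi$ together with a $K$-coloring such that, for all $I$, $B[I]\models\Pi$ implies $I\models q_K$. We call $K$ *certified* if it has a certificate.

The converse implication always holds, so a certificate reduces the evaluation of $q_K$ to that of $\Pi$.

**Proposition 5.2.** *From $\Pi$ one can compute an equivalent Boolean program $\Pi'$, and certificates with respect to $\Pi$, such that*

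1. *every atom of $\Pi'$ with a symbol outside $\mathbf S$ has arity at most $r$ and no repeated variable;*
2. *every rule body of $\Pi'$ is guarded, or one of the certificates is for its complex.*

The main step is to show that $\Pi$ always has a witness assembled from certified complexes. Let $N\ge r$ bound the number of variables in the rules of $\Pi$. Call a complex *small* if it has at most $N$ vertices.

Fix a database $A$. A *complex over $A$* is a complex $U$ together with a map $\pi$ that sends each face injectively onto a face of the complex of $A$. A *morphism* of complexes over $A$ sends faces to faces and commutes with $\pi$. It is thus injective on faces. Put
$$\mathrm{db}(U)=\{R(\bar u)\mid\text{the entries of }\bar u\text{ form a face and }R(\pi(\bar u))\in A\},$$
and write $U\models\Pi$ for $\mathrm{db}(U)\models\Pi$. Morphisms induce homomorphisms between these databases.

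Let $\mathcal G$ be a set of complexes over $A$, taken up to isomorphism. Every member of $\mathcal G$ is a *$\mathcal G$-tree*. So is the result of gluing two disjoint $\mathcal G$-trees along two faces with the same image under $\pi$. The copies of members of $\mathcal G$ used in the construction are the *bags*. Each bag is an induced subcomplex, and each face lies in a bag. The subcomplex induced by a vertex set $W$ is again a tree, whose bags are the restrictions of the old bags to $W$.

**Lemma 5.3.** *If $A\models\Pi$, then some tree over $A$ whose bags are small and certified satisfies $\Pi$.*

*Proof.* We proceed in five steps.

*Step 1: If $U\models\Pi$, then some tree $T\models\Pi$ with small bags has a morphism to $U$.*

For each $\beta\in\Pi(\mathrm{db}(U))$ we build a tree $T_\beta\to U$ in which a preimage of $\beta$ is derived. If $\beta\in\mathrm{db}(U)$, take the subcomplex induced by its constants. If $\beta$ results from a rule application, start with the subcomplex induced by the at most $N$ constants used. For each body fact $\beta'$, glue on $T_{\beta'}$ along the constants of $\beta'$, which form a face. The rule application can be repeated in the result. The tree for the goal is $T$.

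*Step 2: Choosing the bags.*

Consider sets $\mathcal G$ of small complexes over $A$; there are finitely many. Call $\mathcal G$ *sufficient* if some $\mathcal G$-tree satisfies $\Pi$. Step 1, applied to the complex of $A$, shows that sufficient sets exist.

Let $\langle\mathcal G\rangle$ be the set of small complexes that have a morphism into a $\mathcal G$-tree. If $\mathcal G'\subseteq\langle\mathcal G\rangle$, then every $\mathcal G'$-tree maps into a $\mathcal G$-tree: inductively, glue the two target trees along the images of the gluing face. In that case $\langle\mathcal G'\rangle\subseteq\langle\mathcal G\rangle$, and $\mathcal G$ is sufficient if $\mathcal G'$ is.

Choose a sufficient $\mathcal G$ with $\langle\mathcal G\rangle$ minimal under inclusion. Among the sets with this value of $\langle\mathcal G\rangle$, choose $\mathcal G$ so that $(g_N,\dots,g_0)$ is lexicographically least, where $g_i$ is the number of members with $i$ vertices. Fix $K\in\mathcal G$. It suffices to show that $K$ is certified.

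*Step 3: Every morphism from $K$ into a $\langle\mathcal G\rangle$-tree is injective and has its image in one bag. Every morphism from $K$ into a $\mathcal G$-tree is an isomorphism onto a bag.*

Suppose the first claim fails. Then the image induces a tree whose bags belong to $\langle\mathcal G\rangle$ and have fewer vertices than $K$. Replacing $K$ in $\mathcal G$ by these bags preserves $\langle\mathcal G\rangle$ and decreases $(g_N,\dots,g_0)$, a contradiction.

For the second claim, the bag that contains the image must be a copy of $K$, since otherwise we could delete $K$ from $\mathcal G$. An injective morphism between isomorphic finite complexes is an isomorphism.

*Step 4: Some copy of $K$ always lifts.*

Fix a $\mathcal G$-tree $T\models\Pi$. Given a morphism $u\colon U\to T$, say that a bag $L$ of $T$ *lifts* if there is a morphism $s\colon L\to U$ such that $u\circ s$ is the inclusion. We claim that if $U\models\Pi$, then some bag isomorphic to $K$ lifts.

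Apply Step 1 to $U$, and let $\mathcal G'$ be the set of bags obtained. It is sufficient and contained in $\langle\mathcal G\rangle$, so $\langle\mathcal G'\rangle=\langle\mathcal G\rangle$ by minimality. Hence $K$ maps into a $\mathcal G'$-tree. By Step 3 it maps into a member of $\mathcal G'$, and therefore into $U$. Again by Step 3, the composition $K\to U\to T$ is an isomorphism onto a bag. This bag lifts.

*Step 5: The certificate.*

Among all $u\colon U\to T$ with $U\models\Pi$, choose one for which the set of lifting bags is minimal under inclusion. By Step 4 this set contains a copy of $K$, which we identify with $K$. Let $B=\mathrm{db}(U)$, and let $f$ be the restriction of $u$ to the constants that are mapped into $K$. This is a $K$-coloring because $K$ is an induced subcomplex of $T$.

Suppose $B[I]\models\Pi$. The complex $U'$ of $B[I]$ maps to $U$ by the projection, and is thereby a complex over $A$. Since $B[I]\subseteq\mathrm{db}(U')$, we have $U'\models\Pi$. Every bag that lifts to $U'$ also lifts to $U$. By minimality, $K$ lifts to $U'$.

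Write the lift as $v\mapsto(b_v,a_v)$, so that $f(b_v)=v$. The image of a nonempty face $\sigma$ lies in a fact of $B[I]$, which comes from some $\alpha$ and $\eta$. Then $\sigma\subseteq f(\alpha)$ and $\eta(v)=a_v$ for $v\in\sigma$. So $v\mapsto a_v$ satisfies $S_\sigma$ for every $\sigma$, and $I\models q_K$. ∎

*Proof of Proposition 5.2.* We first show that $\Pi'$ exists. For $m\le r$, consider pairs $(P,\bar p)$ of a database and a tuple of $m$ distinct constants. Call two pairs equivalent if gluing them along their tuples to any third pair gives the same truth value of $\Pi$. Lemma 2.3, applied to $\Pi/Z$ with $|Z|=m$, shows that there are finitely many classes. Introduce an $m$-ary symbol $J_\tau$ for each class $\tau$.

Let $\varphi$ be a conjunction of $\mathbf S$-atoms and of atoms $J_\tau(\bar y)$ without repeated variables. An *expansion* of $\varphi$ is the database obtained by replacing each $J_\tau(\bar y)$ with a fresh copy of a member of $\tau$, attached at $\bar y$. For a tuple $\bar z$ of at most $r$ distinct variables of $\varphi$, the class of the expansion with $\bar z$ does not depend on the members chosen, as they can be exchanged one at a time.

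The program $\Pi'$ contains the rule $\varphi\to J_\tau(\bar z)$ whenever

- $\varphi$ has at most $N$ variables and is guarded or has a certified complex;
- $\bar z$ is empty or lists distinct variables from one atom of $\varphi$;
- $\tau$ is the class of the expansions of $\varphi$ with $\bar z$.

It also derives the goal from each nullary $J_\tau$ whose members satisfy $\Pi$.

By induction on derivations, $J_\tau(\bar a)\in\Pi'(A)$ implies that some member of $\tau$ maps to $(A,\bar a)$. Thus $A\models\Pi'$ implies $A\models\Pi$.

Conversely, let $A\models\Pi$ and take $T$ from Lemma 5.3. Arrange its bags in a rooted tree according to the gluings. For a bag $L$, let $T_L$ be the part of $T$ at and below $L$. Let $\bar z$ list the face along which $L$ is glued to its parent, with $\bar z$ empty at the root. We show bottom-up that $\Pi'$ derives a fact $J_\tau(\pi(\bar z))$ such that $(\mathrm{db}(T_L),\bar z)$ maps to a member of $\tau$.

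Use the vertices of $L$ as variables. Let $\varphi$ contain the facts of $\mathrm{db}(L)$ and the atoms supplied by the children of $L$. For every nonempty face of $L$, add a $J$-atom on that face whose image under $\pi$ is in $\Pi'(A)$. Such an atom is provided by a rule with a single body atom. Now $\varphi$ has complex $L$ and is matched by $\pi$, and $\mathrm{db}(T_L)$ maps to one of its expansions while fixing $L$. This completes the induction. At the root, it gives $A\models\Pi'$.

It remains to find $\Pi'$. We enumerate programs together with candidate certificates. Equivalence to $\Pi$ is decidable by Theorem 2.2.

To check a candidate $(B,f)$ for $K$, we express $B[I]\models\Pi$ by a Boolean program on $I$. For each symbol $R$ and tuple $\bar b$ over $\mathrm{adom}(B)$, take a symbol $R_{\bar b}$ with one argument for each colored position of $\bar b$. It represents the $R$-facts that project to $R(\bar b)$. For $\alpha=R(\bar b)\in B$, derive $R_{\bar b}$ on the colors of $\bar b$ from the atoms $S_\sigma$ with $\sigma\subseteq f(\alpha)$. For each rule of $\Pi$ and each map $t$ from its variables to $\mathrm{adom}(B)$, add the rule obtained by replacing every $R(\bar y)$ with $R_{t(\bar y)}(\bar y)$ and deleting the variables that $t$ maps to uncolored constants.

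All these rules are frontier-guarded. Theorem 2.2 therefore decides whether this program is contained in $q_K$. ∎

For an OMQ $Q$, apply Proposition 5.2 to each program $\Pi^Z_{\bar d}$, where $\bar d\in\{1,\dots,n\}^n$ and $Z$ is the set of entries of $\bar d$. Define
$$Q^{\mathrm{body}}=\{q_K\mid K\text{ is the complex of an unguarded body in one of the resulting programs}\}.$$

## 6. Types and Counting Equivalence

Fix $Q=(\mathcal O,\mathbf S,q)\in(\mathbb{FG},\mathbb{UCQ})$. We express its answer count as a linear combination of multiplicative functions.

### 6.1. Types

Two facts have the same *shape* if they differ by a bijective renaming of constants. A *piece* is a pair $P=(A,\alpha)$ of an $\mathbf S$-database and a fact $\alpha\in A$, its *root*. If $\gamma\in C$ has the shape of $\alpha$, then $C+_\gamma P$ is obtained by adding to $C$ a copy of $A$ in which $\alpha$ becomes $\gamma$ and all other constants are fresh.

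A *context* is a triple $(C,\gamma,\bar d)$ with $C$ an $\mathbf S$-database, $\gamma\in C$, and $\bar d\in\mathrm{adom}(C)^n$. It *accepts* $P$ if $\bar d\in Q(C+_\gamma P)$. For pieces whose roots have the same shape, write $P\le P'$ if every context that accepts $P$ also accepts $P'$. This holds in particular if there is a root-preserving homomorphism $P\to P'$. The *type* $[P]$ is the equivalence class of $P$ in this preorder.

If $P\le P'$ and $\beta,\gamma\in C$, then
$$Q(C+_\gamma P)\cap\mathrm{adom}(C)^n\subseteq Q(C+_\gamma P')\qquad\text{and}\qquad(C+_\gamma P,\beta)\le(C+_\gamma P',\beta).\tag{R}$$
The first part is the definition. For the second, observe that attaching $(C,\beta)$ to a context produces a context at the copy of $\gamma$.

**Lemma 6.1.** *The types of each shape form a finite lattice. One can compute these lattices, a piece of every type, and a finite set of contexts such that the type of any piece is determined by which of them accept it.*

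*Proof.* Fix a fact $\alpha$ of the given shape, and let $Z$ consist of its constants and $n$ further ones. After renaming, a piece has the form $(A,\alpha)$, where $A$ avoids the further constants. A context has the form $(C,\alpha,\bar d)$ with $\bar d\in Z^n$. Acceptance then means
$$C/Z\uplus A/Z\models\Pi^Z_{\bar d}.$$

Apply Lemma 2.3 to the programs $\Pi^Z_{\bar d}$. The symbols used in $A/Z$ determine whether $\alpha\in A$ and which constants of $Z$ occur in $A$. So the representative of a piece is a piece, and the representative of a context is a context. This gives the finite lists, and from them the order.

The least type is that of $(\{\alpha\},\alpha)$. Gluing $P$ and $P'$ at their roots gives an upper bound of both. If $P,P'\le P''$, then by (R) this piece is below two glued copies of $P''$, and these map to $P''$. Hence joins exist. A finite order with joins and a least element is a lattice. ∎

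### 6.2. Saturated Databases

A *labeled database* $E=(D,\lambda)$ assigns to every fact of an $\mathbf S$-database $D$ a type of the same shape. A *homomorphism* $h\colon(D,\lambda)\to(D',\lambda')$ is a database homomorphism that is injective on each fact and satisfies $\lambda(\beta)\le\lambda'(h(\beta))$ for all $\beta\in D$. A *restriction* of $E$ keeps some of its facts, with their labels.

The product $E\times E'$ pairs facts of the same shape position by position. Each pair is labeled with the meet of the two labels. Homomorphisms into $E\times E'$ correspond exactly to pairs of homomorphisms into $E$ and $E'$.

Let $\widehat E$ be obtained from $D$ by attaching at each fact $\beta$ a piece of type $\lambda(\beta)$. Define
$$\mathrm{ans}(E)=Q(\widehat E)\cap\mathrm{adom}(D)^n,\qquad\mathrm{sat}(E)=\bigl(D,\ \beta\mapsto[(\widehat E,\beta)]\bigr).$$
By (R), neither depends on the pieces chosen. Algorithms use the pieces from Lemma 6.1. We call $E$ *saturated* if $\mathrm{sat}(E)=E$.

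An ordinary database $D$ is viewed as carrying the least labels. Then $\mathrm{ans}(D)=Q(D)$, and $\mathrm{sat}(D)$ labels $\beta$ with $[(D,\beta)]$.

**Lemma 6.2.**

1. *A homomorphism $h\colon E\to E'$ maps $\mathrm{ans}(E)$ into $\mathrm{ans}(E')$ and is a homomorphism $\mathrm{sat}(E)\to\mathrm{sat}(E')$.*
2. *The identity is a homomorphism $E\to\mathrm{sat}(E)$. Moreover, $\mathrm{sat}(E)$ is saturated and $\mathrm{ans}(\mathrm{sat}(E))=\mathrm{ans}(E)$.*
3. *Products of saturated databases are saturated. So is every $E$ that has a label-preserving homomorphism to a saturated database.*
4. *There is a number $M$, computable from $Q$, such that if $E$ is saturated and $\bar d\in\mathrm{ans}(E)$, then $\bar d\in\mathrm{ans}(E_0)$ for a restriction $E_0$ with at most $M$ facts.*

*Proof.* (1) In $\widehat E$, replace the piece at each $\beta$ by the piece that $\widehat{E'}$ has at $h(\beta)$. By (R), answers and types can only grow. The result maps to $\widehat{E'}$ by an extension of $h$.

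(2) The piece at $\beta$ embeds into $(\widehat E,\beta)$, which proves the first claim. To build $\widehat{\mathrm{sat}(E)}$, we may attach a copy of $(\widehat E,\beta)$ at each $\beta$. The result maps to $\widehat E$ by a homomorphism that fixes $D$. So neither answers nor types grow any further.

(3) Apply (1) to the two projections, respectively to the given homomorphism. In both cases the labels of the saturation are bounded by the existing labels.

(4) Take $\Pi$ and $\mathcal B$ from Lemma 2.1, and let $M$ bound the number of facts in the members of $\mathcal B$. We may assume that $E=(D,\lambda)$ is nonempty. Let $h\colon(B,\bar b)\to(\Pi(\widehat E),\bar d)$ with $(B,\bar b)\in\mathcal B$.

For each $\varepsilon\in B$, the constants of $h(\varepsilon)$ lie in one fact of $\widehat E$. Hence they lie in the piece attached at some $\beta_\varepsilon\in D$. Let $E_0$ be the restriction to the facts $\beta_\varepsilon$. As $E$ is saturated, we may build $\widehat{E_0}$ by attaching a copy of $(\widehat E,\beta)$ at each of its facts $\beta$. Let $\iota_\beta$ be the embedding of $\widehat E$ onto that copy.

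For a constant $v$ of $\varepsilon$, put $h'(v)=\iota_{\beta_\varepsilon}(h(v))$. This does not depend on $\varepsilon$. Indeed, if $h(v)\in\mathrm{adom}(D)$, then $h(v)$ occurs in $\beta_\varepsilon$ and $h'(v)=h(v)$. Otherwise $h(v)$ lies in only one piece, which determines $\beta_\varepsilon$. Each $\iota_\beta$ preserves derived facts, so $h'$ maps $(B,\bar b)$ to $(\Pi(\widehat{E_0}),\bar d)$. Since the entries of $\bar d$ occur in $E_0$, we get $\bar d\in\mathrm{ans}(E_0)$. ∎

### 6.3. Terms

Consider pairs $(E,Y)$ with $E$ saturated and $Y$ a finite set of constants. Their product is $(E,Y)\times(E',Y')=(E\times E',Y\times Y')$. For a labeled database $F$ and $X\subseteq\mathrm{adom}(F)$, define on such pairs
$$\mathrm{cnt}(E,Y)=\#(\mathrm{ans}(E)\cap Y^n),$$
$$\chi_{F,X}(E,Y)=\#\{g\colon X\to Y\mid g\text{ extends to a homomorphism }F\to E\}.$$
Each $\chi_{F,X}$ is multiplicative with respect to the product.

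Call $(F,X)$ a *term* if $F$ is saturated and every endomorphism of $F$ that fixes $X$ pointwise is an automorphism. The same then holds for every endomorphism that permutes $X$, since one of its powers fixes $X$ pointwise. An isomorphism of terms is an isomorphism $F\to F'$ that maps $X$ onto $X'$.

**Lemma 6.3.** *The functions $\chi_{F,X}$ of pairwise non-isomorphic terms are linearly independent over the rationals.*

*Proof.* They are nonzero because $\chi_{F,X}(F,X)>0$.

They are also distinct. Suppose $\chi_{F,X}=\chi_{F',X'}$. By inclusion-exclusion over the pairs $(F,W)$ with $W\subseteq X$, there are as many extendable surjections $X'\to X$ as extendable surjections $X\to X$. The identity is one of the latter. So some homomorphism $F'\to F$ maps $X'$ onto $X$, and by symmetry some homomorphism $F\to F'$ maps $X$ onto $X'$. Both compositions are automorphisms, and thus the terms are isomorphic.

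Now use Dedekind's argument. Take a shortest nontrivial relation $\sum_ia_i\chi_i=0$. It has at least two summands. Choose a pair $e$ with $\chi_1(e)\ne\chi_2(e)$. Multiplicativity gives $\sum_ia_i(\chi_i(e)-\chi_1(e))\chi_i=0$, which is a shorter nontrivial relation. ∎

**Lemma 6.4.** *From $Q$ one can compute pairwise non-isomorphic terms $(F_1,X_1),\dots,(F_t,X_t)$ and nonzero integers $c_1,\dots,c_t$ such that*
$$\mathrm{cnt}=\sum_{i=1}^tc_i\,\chi_{F_i,X_i}.\tag{$*$}$$
*Each $X_i$ is the set of entries of a tuple in $\mathrm{ans}(F_i)$.*

*Proof.* List, up to isomorphism, all pairs $(E_j,\bar b_j)$ such that $E_j$ has at most $M$ facts and $\bar b_j\in\mathrm{ans}(E_j)$. Let $E$ be saturated. By Lemma 6.2(1) and (4), $\bar d\in\mathrm{ans}(E)$ iff $(E_j,\bar b_j)\to(E,\bar d)$ for some $j$. By inclusion-exclusion, $\mathrm{cnt}(E,Y)$ is a signed sum over nonempty index sets $J$. The summand for $J$ counts the $\bar d\in Y^n$ for which such a homomorphism exists for all $j\in J$.

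Take the disjoint union of the $E_j$, $j\in J$, and identify the tuples $\bar b_j$ position by position. If this identifies two constants of one fact, the summand is always zero. Otherwise we obtain a labeled database $F$, where facts that have become equal receive the join of their labels. The common tuple belongs to $\mathrm{ans}(F)$. If $X$ is its set of entries, the summand is $\chi_{F,X}(E,Y)$.

By Lemma 6.2(1) and (2), replacing $F$ by $\mathrm{sat}(F)$ does not change this function on saturated databases. Next, pass to a smallest restriction to which $F$ maps while fixing $X$ pointwise. This again preserves the function and the answer, and the restriction is saturated by Lemma 6.2(3). By minimality, an endomorphism that fixes $X$ is surjective on facts. It is thus a permutation of the constants, and one of its powers is its inverse. So we have a term.

Finally, collect isomorphic terms and drop those with coefficient zero. ∎

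With $K_i$ the complex of $F_i$, define
$$Q^{\mathrm{term}}=\{q_{K_i,X_i}\mid1\le i\le t,\ \mathrm{adom}(F_i)\neq\emptyset\},\qquad Q^\star=Q^{\mathrm{body}}\cup Q^{\mathrm{term}}.$$
All faces involved have size at most $r$, as Theorem 4.2 requires.

## 7. Proof of Theorem 4.2

All objects from Sections 5 and 6 are computable from $Q$ alone. An fpt algorithm may therefore construct them first.

### 7.1. Upper Bounds

We compute $\#Q(D)$ with an oracle for the CQs in $Q^\star$.

First, we can decide whether $\bar d\in Q(A)$ for any $A$ and $\bar d$. Rename constants so that $\bar d\in\{1,\dots,n\}^n$, and evaluate the normalized version of $\Pi^Z_{\bar d}$ bottom-up on $A/Z$. The number of derivable facts is linear in $|A|+1$, with a factor that depends on $Q$.

In each round we test, for every rule and every match of its frontier guard, whether that match extends to the body. A rule with a nullary head needs only one test. For guarded bodies the tests are immediate. For the others, give the guard a fresh symbol that holds only the tuple under test, and apply Lemma 3.2 with the corresponding CQ from $Q^{\mathrm{body}}$.

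Second, for each $\beta\in D$ we use this procedure to find out which of the contexts from Lemma 6.1 accept $(D,\beta)$. This yields $\mathrm{sat}(D)$.

Third, Lemma 6.2(2) and $(*)$ give
$$\#Q(D)=\sum_ic_i\,\chi_{F_i,X_i}(\mathrm{sat}(D),\mathrm{adom}(D)).$$
Introduce a symbol for each type $\tau$, and let it hold the facts of that shape whose label is at least $\tau$. Then the $i$-th value of $\chi$ is the number of answers to a CQ with complex $K_i$ and answer variables $X_i$. Lemma 3.2 computes it from $Q^{\mathrm{term}}$. Terms without constants are evaluated directly.

### 7.2. Lower Bounds: Getting Started

We are now given $p\in\mathbb Q^\star$ and a database $I$, and must compute $\#p(I)$. By enumerating $\mathbb Q$ we find a $Q$ with $p\in Q^\star$. The oracle is only called on this $Q$.

**Lemma 7.1.** *Given $D$ and $Y$, the number $\#(Q(D)\cap Y^n)$ can be computed in polynomial time with an oracle for counting the answers to $Q$.*

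*Proof.* Let $D_j$ be the union of $j$ copies of $D$ that share the constants in $Y$ and are otherwise disjoint. It retracts onto the union of any nonempty set of copies. Consider the answers whose constants outside $Y$ come from exactly a given set of $i$ copies. By the retractions, their number $a_i$ depends neither on that set nor on $j\ge1$, and $a_0=\#(Q(D)\cap Y^n)$. Thus
$$\#Q(D_j)=\sum_{i=0}^na_i\binom ji.$$
Interpolate this polynomial from $j=1,\dots,n+1$ and evaluate it at zero. ∎

This settles the case $p=q_K\in Q^{\mathrm{body}}$. Let $B$ be the certificate for $K$ with respect to $\Pi^Z_{\bar d}$. Take $\mathbf S$-databases $D$ and $D'$ with $D/Z=B$ and $D'/Z=B[I]$. The projection shows that
$$Q(D')\cap Z^n\subseteq Q(D)\cap Z^n.$$
If $I\models q_K$, then $B\to B[I]$ and the two sets are equal. Otherwise $\bar d$ belongs only to the right-hand set, by Definition 5.1. So we decide whether $I\models q_K$ by comparing the two cardinalities, which Lemma 7.1 provides.

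### 7.3. Lower Bounds: From OMQs to Terms

Applied to $\widehat E$ and $Y\cap\mathrm{adom}(E)$, Lemma 7.1 computes $\mathrm{cnt}(E,Y)$. From this we recover the individual summands of $(*)$. Write $\chi_i$ for $\chi_{F_i,X_i}$.

By Lemma 6.3 there are pairs $e_1,\dots,e_t$ such that the matrix $(\chi_i(e_j))_{i,j}$ is invertible. They can be found by enumeration, in time that depends only on $Q$. For any pair $e=(E,Y)$ with $E$ saturated, Lemma 6.2(3) gives
$$\mathrm{cnt}(e\times e_j)=\sum_ic_i\,\chi_i(e)\,\chi_i(e_j)\qquad(1\le j\le t).$$
Solving this system yields every $\chi_i(e)$ by an fpt algorithm.

Now let $p=q_{K,X}\in Q^{\mathrm{term}}$ come from the term $(F,X)$. Use the identity as a $K$-coloring of $F$, and give each fact of $F[I]$ the label of its projection. By Lemma 6.2(3), $F[I]$ is saturated. Let $\rho\colon F[I]\to F$ be the projection. The matches $a$ of $p$ in $I$ correspond to the homomorphisms $s\colon F\to F[I]$ with $\rho\circ s=\mathrm{id}$, through $s(v)=(v,a(v))$.

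We can therefore compute
$$\sum_{W\subseteq X}(-1)^{|X\setminus W|}\,\chi_{F,X}\bigl(F[I],\rho^{-1}(W)\bigr).$$
This is the number of maps $g$ on $X$ that extend to a homomorphism $h\colon F\to F[I]$ and for which $\rho\circ g$ is a permutation of $X$.

For such $g$ and $h$, the map $\theta=\rho\circ h$ is an automorphism of $F$ because $(F,X)$ is a term. Then $s=h\circ\theta^{-1}$ satisfies $\rho\circ s=\mathrm{id}$, and $g=s|_X\circ\theta|_X$. Conversely, every such composition is counted, and $g$ determines both of its factors. Hence the sum equals
$$\#p(I)\cdot\#\{\theta|_X\mid\theta\text{ is an automorphism of }F\text{ with }\theta(X)=X\}.$$
The second factor is positive and computable from $Q$. Dividing by it completes the proof of Theorem 4.2. ∎

### 7.4. Invariance of the Measures

*Proof of Proposition 4.4.* Types, saturation, and $\mathrm{cnt}$ are defined from the map $D\mapsto Q(D)$ alone. By Lemma 6.3 the expansion $(*)$ is unique. This proves the first claim.

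For the upper bound on $\mathrm{wtw}(Q)$, take a derivation tree for the goal of the normalized program on $D/Z$. Use a fresh copy of the rule at every node, and identify each head with the body atom that it derives. By Proposition 5.2(1), no two variables of the same copy are identified. The input atoms form a database that satisfies the program and maps to $D/Z$. Its Gaifman graph is contained in a graph obtained by gluing the Gaifman graphs of the bodies along cliques. So its treewidth is at most $\max(k,r)$.

For the lower bound, let $q_K\in Q^{\mathrm{body}}$ have the certificate $(B,f)$ with respect to $\Pi^Z_{\bar d}$. There is a $B'\models\Pi^Z_{\bar d}$ of treewidth at most $\mathrm{wtw}(Q)$ with a homomorphism $g\colon B'\to B$. Repeatedly identify constants that share a fact and have the same image. These are edge contractions, so we may assume that $g$ is injective on facts.

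Define $I$ as follows. For every nonempty face $\sigma'$ of the complex of $B'$ on which $f\circ g$ is defined, put the inverse of $(f\circ g)|_{\sigma'}$ into $S_{f(g(\sigma'))}$. Map a constant $b$ of $B'$ to $(g(b),b)$ if $g(b)$ is colored, and to $g(b)$ otherwise. This is a homomorphism $B'\to B[I]$, so $I\models q_K$. A match $a$ satisfies $f(g(a(v)))=v$ and is thus injective. It embeds the Gaifman graph of $q_K$ into that of $B'$. ∎

## 8. Querying Under Integrity Constraints

We now prove Theorem 4.5. Its upper bound needs a new argument because a polynomial-time algorithm has no obvious way to find the equivalent query $p$.

### 8.1. Upper Bound

We start from a result on evaluation due to Barceló, Figueira, Gottlob, and Pieris [BFGP20]. Appendix B recalls the proof in our setting.

**Lemma 8.1.** *Fix $k$. There is a polynomial-time algorithm that decides $D\models q$ for equality-free Boolean CQs $q$, under the promise that $D$ satisfies a finite set $\mathcal T$ of guarded TGDs and that $q\equiv_{\mathcal T}p$ for some CQ $p$ of treewidth at most $k$.*

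Let $q\equiv_{\mathcal T}p$ be as in Theorem 4.5, and let $D\models\mathcal T$. We can then test whether a partial assignment of the answer variables extends to an answer. To do so, add a fresh unary atom for each assigned variable, interpret it by the assigned value, and quantify all variables. The same change to $p$ preserves both the equivalence and the treewidth.

Moreover, the relation $q(D)=p(D)$ is defined by constraints on cliques of the contract of $p$. There is one constraint for each atom on answer variables and one for each quantified component. The next lemma, with $w=k+1$, thus gives the upper bound. Its dynamic program is modeled on that of [ACP87].

**Lemma 8.2.** *Fix $w$. Let $R\subseteq\Delta^X$ be defined by a conjunction of constraints whose scopes are cliques of a graph $H$ on $X$ of treewidth less than $w$. Then $|R|$ can be computed in polynomial time from $X$, $\Delta$, and an oracle that tells whether a partial assignment extends to a tuple of $R$. Neither $H$ nor the constraints are part of the input.*

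*Proof.* Assume $R\ne\emptyset$, which the oracle can check. A set $W$ of variables *splits* a relation if, for any two of its tuples, the relation contains the tuple that agrees with the first on $W$ and with the second elsewhere. The splitting sets are closed under complement and intersection. Call the minimal nonempty ones *blocks*. A nonempty relation is the product of its projections to its blocks. If $C$ splits it, then its blocks inside $C$ are the blocks of its projection to $C$.

For an extendable partial assignment $\eta$, let $R_\eta$ be the relation of all its completions, on the variables outside $\mathrm{dom}(\eta)$. It is defined by constraints of arity at most $w$. It is therefore the join of its projections to sets $V$ of size at most $w$, and the oracle gives us these projections. A set $W$ splits $R_\eta$ iff $W\cap V$ splits the projection to $V$ for every such $V$. So we can compute the blocks of $R_\eta$: they are the connected components of the graph that joins two variables whenever they share a block of one of these projections.

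A *state* is a pair $(\eta,W)$, where $\eta$ is extendable, $|\mathrm{dom}(\eta)|\le w$, and $W$ is a block of $R_\eta$. Its *value* $v(\eta,W)$ is the size of the projection of $R_\eta$ to $W$. There are polynomially many states. Their values obey two rules.

(a) If $(\eta,W)$ and $(\eta',W)$ are states and $\eta\subseteq\eta'$, then their values agree. This holds because $W$ splits $R_\eta$.

(b) Let $|\mathrm{dom}(\eta)|<w$ and $x\in W$, and write $\eta_a=\eta\cup\{x\mapsto a\}$. Then
$$v(\eta,W)=\sum_a\prod_{W'}v(\eta_a,W').$$
Here $a$ ranges over the values for which $\eta_a$ is extendable, and $W'$ ranges over the blocks of $R_{\eta_a}$ inside $W\setminus\{x\}$. This holds because $W\setminus\{x\}$ splits $R_{\eta_a}$.

The algorithm computes unknown values from known ones for as long as possible, using (a) in both directions and (b) from right to left. It outputs the product of the values $v(\emptyset,W)$. We must show that these are found.

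Fix an elimination order of $H$ of width less than $w$. Let $C_x$ be the component of $x$ in the subgraph induced by $x$ and its predecessors, and let $N_x$ be the set of neighbors of $C_x$ outside $C_x$. Then $|N_x|<w$. Each component of $C_x\setminus\{x\}$ is some $C_y$, with $y$ earlier than $x$ and $N_y\subseteq N_x\cup\{x\}$. If an extendable $\eta$ is defined on all of $N_x$ and nowhere on $C_x$, then $C_x$ splits $R_\eta$, and the projection to $C_x$ depends only on $\eta|_{N_x}$.

We show by induction on $x$ that the values of all states $(\eta,W)$ with $\mathrm{dom}(\eta)=N_x$ and $W\subseteq C_x$ are found. Let $\eta_a=\eta\cup\{x\mapsto a\}$ be extendable, and let $W'\subseteq C_x\setminus\{x\}$ be a block of $R_{\eta_a}$. Then $W'$ lies in one of the components $C_y$ and is also a block for $\eta_a|_{N_y}$. By induction and (a), $v(\eta_a,W')$ is found.

If $x\in W$, rule (b) now gives $v(\eta,W)$. If $x\notin W$, then $W$ is itself a block of $R_{\eta_a}$, and (a) applies. Finally, every component of $H$ is a set $C_x$ with $N_x=\emptyset$, and every block of $R$ lies in such a component. ∎

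### 8.2. Lower Bound

View $\mathbb C$ as a class $\mathbb Q$ of OMQs. By [FLP23, Theorem 5.1], counting for a recursively enumerable class of guarded CQSs viewed as OMQs Turing fpt-reduces to counting for the CQSs. If treewidth or contract treewidth is unbounded in $\mathbb Q^\star$, then $\mathsf{AnswerCount}(\mathbb C)$ is therefore W[1]-hard by Theorem 4.3. Assume that both are at most $k$. We construct equivalent CQs of bounded width.

Let $Q=(\mathcal T,\mathbf S,q(\bar x))$ and $E=\mathrm{sat}(D_q)$. Then $\bar x\in\mathrm{ans}(E)$. The sum
$$\sum_{Y\subseteq\bar x}(-1)^{n-|Y|}\,\mathrm{cnt}(E,Y)$$
counts the answers that are permutations of $\bar x$, so it is positive. By $(*)$, the corresponding sum is nonzero for some term $(F,X)$. This means that there is a homomorphism $h\colon F\to E$ that maps $X$ onto $\bar x$. By Lemma 6.4, $X$ is the set of entries of some $\bar b\in\mathrm{ans}(F)$. Thus $\bar b$ has $n$ distinct entries, and $h(\bar b)$ is a permutation of $\bar x$.

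Attach the piece $(D_q,h(\beta))$ at each fact $\beta$ of $F$, and call the resulting database $G$. By (R) we have $\bar b\in Q(G)$, and $h$ extends to a homomorphism $G\to D_q$. By Proposition 4.4 there is a $G'$ such that $\bar b\in Q(G')$, $G'/X\to G/X$, and $G'/X$ has treewidth at most $\max(k,r)$. Let $p$ be $G'$ viewed as a CQ with answer variables $\bar b$.

Let $D\models\mathcal T$. Since $\bar b\in Q(G')$, we have $p(D)\subseteq Q(D)=q(D)$. The homomorphism $G'\to D_q$ shows that a fixed permutation of positions maps $q(D)$ into $p(D)$. Both sets are finite, so they are equal. Hence $p\equiv_{\mathcal T}q$.

Consider a path in $G'$ between two answer variables whose inner vertices are quantified. It maps to a walk of the same kind in $G$. Every excursion of this walk into an attached piece can be shortcut within the root of that piece. So the contract of $p$ is a subgraph of the contract of the CQ for $(F,X)$, and it has treewidth at most $k$.

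Finally, the neighbors of each quantified component of $p$ form a clique of the contract. Add them to all bags of a tree decomposition of that component, and attach the result to a tree decomposition of the contract. This shows that $p$ has treewidth at most $\max(k,r)+k+1$, which completes the proof of Theorem 4.5. ∎

## 9. Conclusions

For recursively enumerable classes, answer counting for frontier-guarded OMQs over arbitrary data schemas is equivalent to answer counting for self-join free CQs. The equivalence holds for all arities, so any classification of such CQs that is stable under Turing fpt-reductions carries over. Our five cases need bounded data arity, and they inherit from Theorem 3.1 the gap between #W[2]-hardness and #A[2]-equivalence.

Several questions are not addressed here. We compute $Q^\star$ by exhaustive search and give no useful bound on the dependence on the parameter. Theorem 4.5 covers CQs but not UCQs. We also do not classify counting when frontier-guarded TGDs are used as integrity constraints. Example 4.1(b) shows that this problem can be easier than the corresponding problem for OMQs, unless FPT = W[1].

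## Appendix A. Additional Details for Section 2

*Proof of Lemma 2.1.* Let $\Sigma$ consist of $\mathbf S$ and the symbols in $\mathcal O$ and $q$. Let $N$ bound the number of variables in the TGD bodies and in the CQs of $q$. Consider the formulas $\varphi(\bar z)=\exists\bar y\,\theta$, where $\theta$ is a conjunction of $\Sigma$-atoms, $|\bar z|\le r$, and $|\bar y|\le N$. The variables $\bar z$ need not all occur in $\theta$. Up to renaming there are finitely many such formulas. Introduce a symbol $J_\varphi$ for each, and let $\mathcal O'$ extend $\mathcal O$ by the TGDs $J_\varphi(\bar z)\to\varphi(\bar z)$.

Let $\Pi$ contain every frontier-guarded rule $\psi\to J_\varphi(\bar z)$, over $\mathbf S$ and the new symbols and with at most $N+r$ variables, such that $\mathcal O'$ and $\psi$ entail $\varphi(\bar z)$. Let $\mathcal B$ contain every $(B,\bar b)$, over the new symbols and with at most $N$ constants, such that $\mathcal O'$ and $B$ entail $q(\bar b)$. Both sets are computable, up to renaming.

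For soundness, take a model of $\mathcal O$ that contains $D$, and interpret each $J_\varphi$ by $\varphi$. The result is a model of $\mathcal O'$ that contains $\Pi(D)$.

For completeness, let $g$ range over $\emptyset$ and the constant sets of the facts of $D$. Let $I_g$ be the chase with $\mathcal O'$ of the restriction of $\Pi(D)$ to $g$, using disjoint fresh constants for different $g$. Put $I=\bigcup_gI_g$.

*Claim.* Let $h$ be a match in $I$ of a conjunction $\theta$ of $\Sigma$-atoms with at most $N$ variables. Substitute $h(x)$ for each variable $x$ that is mapped into $\mathrm{adom}(D)$, and quantify the other variables. The resulting sentence is entailed by $\mathcal O'$ and a set of $J$-facts of $\Pi(D)$ whose constants lie in the range of $h$.

To prove the claim, assign each atom to a $g$ such that its image is in $I_g$. A variable that is mapped to a fresh constant occurs in only one group. The group of $g$ yields a sentence $\varphi_g(\bar c)$, where $\bar c$ lists the constants of $g$ in the range of $h$. It holds in $I_g$, so it follows from $\mathcal O'$ and the restriction of $\Pi(D)$ to $g$. That restriction is a guarded body with at most $r$ variables. Hence $J_{\varphi_g}(\bar c)\in\Pi(D)$, and these facts prove the claim.

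We next show that $I\models\mathcal O$. Let $h$ match a TGD body in $I$. Choose $g$ such that the image of the frontier guard lies in $I_g$; if the frontier is empty, any $g$ will do. Consider the body atoms whose image is not in $I_g$. They use no fresh constant of $I_g$. Substitute the values that lie in $g$ and quantify the other variables. This gives a sentence $\varphi(\bar c)$, where $\bar c$ lists $g$.

By the claim, $\varphi(\bar c)$ follows from $\mathcal O'$ and facts of $\Pi(D)$ on at most $N$ constants. If $g\neq\emptyset$, add a fact of $D$ on $g$ as a frontier guard. We obtain a rule of $\Pi$ that derives $J_\varphi(\bar c)$. So $\varphi(\bar c)$ holds in $I_g$. The whole body therefore has a match in $I_g$ that agrees with $h$ on the frontier, and the head is satisfied there.

Finally, let $\bar d\in Q(D)$. Then $\bar d\in q(I)$. Apply the claim to a match that witnesses this, and add the facts $J_{\mathrm{true}}(d_i)$, which belong to $\Pi(D)$. Together with $\bar d$, these facts form a member of $\mathcal B$. ∎

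*Proof of Lemma 2.3.* Add to the list, for each symbol of $\mathbf S$, a program that tests whether the symbol is used. Merge all programs into one program $\Pi$, keeping their derived symbols apart. In every rule, consider the connected components of the non-nullary body atoms. Replace each component that contains no head variable by a fresh nullary atom, defined by a rule of its own. By frontier-guardedness, the non-nullary atoms of every body are now connected.

Let $\mathcal N$ be the set of all nullary facts over the symbols of $\mathbf S$ and $\Pi$. The *profile* of $A$ is the closure operator
$$\Gamma\mapsto\Pi(A\cup\Gamma)\cap\mathcal N$$
on the subsets of $\mathcal N$. For $A$ and $C$ with disjoint constants, let $\Gamma$ be the least set that is closed under both profiles. By connectedness, $\Pi(A\cup\Gamma)\cup\Pi(C\cup\Gamma)$ is closed under the rules, and its nullary part is $\Gamma$. Conversely, $\Pi(A\uplus C)\cap\mathcal N$ is closed under both profiles. Hence $\Pi(A\uplus C)\cap\mathcal N=\Gamma$.

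It thus suffices to put into $\mathcal R$ one database for each profile that occurs. For fixed $\nu\in\mathcal N$ and $\Gamma$, the condition $\nu\in\Pi(A\cup\Gamma)$ is expressed by a Boolean program on $A$. A candidate profile occurs iff the conjunction of the conditions that it requires is not contained in the disjunction of those that it forbids. Theorem 2.2 decides this. For each profile that occurs, enumeration finds a database. ∎

## Appendix B. Additional Details for Section 8

*Proof of Lemma 8.1,* following [BFGP20]. A *strategy* from a database $A$ to $D$ assigns to every set $\Gamma$ of at most $k+1$ facts of $A$ a nonempty set $H_\Gamma$ of homomorphisms $\Gamma\to D$. For all $\Gamma$ and $\Gamma'$, each member of $H_\Gamma$ must agree with some member of $H_{\Gamma'}$ on their common constants. The existence of a strategy is decided in polynomial time by repeatedly deleting homomorphisms that violate this condition. The algorithm accepts iff there is a strategy from $D_q$ to $D$. There clearly is one if $D\models q$.

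For the converse, we show that strategies survive chase steps. Consider a step whose guard is matched to the fact $\gamma$. Every $\eta\in H_{\{\gamma\}}$ maps the whole matched body into $D$, by the agreement condition. Since $D\models\mathcal T$, we can fix an extension $\eta^+$ to the new head facts. If the body has no variables, use $\emptyset$ in place of $\{\gamma\}$.

Given a set $\Gamma$ that contains new facts, replace these facts by $\gamma$. Take the homomorphisms that the old strategy assigns to the resulting set, extend each by the appropriate $\eta^+$, and restrict it to $\Gamma$. The agreement condition is preserved, because two sets share a new constant only if both of their replacements contain $\gamma$.

Since $q\equiv_{\mathcal T}p$ and guarded TGDs are finitely controllable [BGO10], $p$ maps to some finite stage $A$ of the chase of $D_q$. There is a strategy from $A$ to $D$. Take a tree decomposition of $p$ of width at most $k$, and cover the image of each bag by at most $k+1$ facts. Going down the tree, choose for each cover a homomorphism from the strategy that agrees with the choice at the parent. These choices define a map from the variables of $p$ to $\mathrm{adom}(D)$. It preserves every atom, by the agreement condition for the image of that atom. So $D\models p$, and hence $D\models q$. ∎
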